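# Rankings from pairwise comparisons when the likelihood has no maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the iterative algorithms of Zermelo and Newman do when the Bradley-Terry likelihood has no maximum. We prove that the log-likelihood approaches its supremum with an error of order $1/t$ after $t$ sweeps. On every such data set in which each player has both a win and a loss, Newman's algorithm is asymptotically at least three times as fast as Zermelo's, whatever the starting point and update order. The factor three is best possible. Under a mild condition on the order we find the exact constant in the error and the direction in which the strongly connected groups of players separate. Both come from a quadratic program weighted by Brier scores, and the two algorithms can rank groups in opposite orders. On players who belong to no group, Newman's algorithm can reduce to the map known in combinatorics as birational rowmotion, and the ranking can then cycle forever.

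## 1. Introduction

A standard way to rank players from the results of games is to give player $i$ a strength $\pi_i=e^{s_i}$ and suppose that $i$ beats $j$ with probability $\pi_i/(\pi_i+\pi_j)$ (Zermelo, 1929; Bradley and Terry, 1952). Let $w_{ij}$ count the wins of $i$ over $j$. Newman (2023) showed that the maximum-likelihood strengths can be found by updating one player at a time according to

$$
\pi_i'=\frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)},\tag{1}
$$

for any $\alpha\ge0$. The case $\alpha=1$ is Zermelo's algorithm. The case $\alpha=0$, which we call Newman's algorithm, was between three and a hundred times faster in his experiments.

His convergence proof requires the directed network of wins to be strongly connected, since otherwise the likelihood has no maximum. The requirement often fails: five of his eight real data sets had to be trimmed to meet it. Yet nothing prevents one from running Eq. (1) on untrimmed data. It goes on raising the likelihood, and after every sweep it offers a complete ranking. In this paper we ask what it is computing, and how fast.

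We find that each strongly connected group of players drifts like a rigid body with a definite mass. For Newman's algorithm the mass is the Brier score of the group's own fit, and for Zermelo's it is at least three times larger. This gives an unconditional comparison of the two speeds. A player who belongs to no group has mass zero under Newman's algorithm, and such players can oscillate without ever settling.

Earlier work on these data has concentrated on the estimate, either describing its limiting form or perturbing the problem so that a maximum exists (Zermelo, 1929; Conner and Grant, 2000; Butler and Whelan, 2004; Yan, 2014). The closest analysis of Eq. (1) is that of Han, Lu, and Xu (2026), who compute local convergence factors when the maximum exists. They prove that $\alpha=0$ is optimal for expected outcomes on consistently ordered bipartite networks. Our comparison concerns the complementary class of data, is global, and assumes nothing about how the outcomes arose. Zermelo's algorithm is related to Sinkhorn's, for which an error of order $1/t$ in the corresponding degenerate case was established by Qu et al. (2025) and Wang (2026). Those bounds do not identify the constant or cover $\alpha=0$. For logistic regression, gradient descent is known to diverge in a maximum-margin direction (Soudry et al., 2018; Ji and Telgarsky, 2018), and we borrow from that work the idea of comparing the distance travelled with the margin gained. Those arguments rely on steps that tend to zero, which the steps of Newman's algorithm need not do. Birational rowmotion was introduced by Einstein and Propp (2013), and its periodicity on rectangles was proved by Grinberg and Roby (2014). We know of no earlier link between it and ranking algorithms.

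Section 2 defines the masses and the quadratic program. Section 3 derives the exact asymptotics, Section 4 the factor of three, and Section 5 the periodic behavior. Section 6 gives examples and Section 7 our conclusions. Two calculations are left to appendices.

## 2. Iterative algorithms on networks that are not strongly connected

### 2.1 The iteration

We list repeated games separately. Game $e$ has a winner $e^+$ and a loser $e^-$, and for any vector $x$ indexed by players we write $\nabla_e x=x_{e^+}-x_{e^-}$. The fitted probability of the observed result is $p_e=1/(1+\exp(-\nabla_es))$. We put $q_e=1-p_e$, and $F(s)=-\sum_e\log p_e$ is minus the log-likelihood. Define

$$
A_i=\sum_{e^+=i}q_e,\qquad B_i=\sum_{e^-=i}q_e,\qquad C_i=\sum_{e^+=i}p_e,\qquad g_i=A_i-B_i=-\frac{\partial F}{\partial s_i}.
$$

Then Eq. (1) adds to $s_i$ the amount

$$
\delta_i=\log\frac{A_i+\alpha C_i}{B_i+\alpha C_i}.\tag{2}
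$$

For $\alpha=0$ this is twice the step of Collins, Schapire, and Singer (2002) for logistic regression. A *sweep* updates every player once, in a fixed order, and takes $s(t)$ to $s(t+1)$. We omit normalization, which has no effect on differences of scores.

We assume throughout that every player has at least one win and one loss. This is exactly the condition for Newman's algorithm to keep all strengths positive and finite. Any other player is sent to $0$ or $\infty$ by one update and then drops out of the updates of the rest.

### 2.2 Groups, singles, and masses

We call a strongly connected component a *group* if it has at least two players, and a *single* otherwise. A game is *internal* if it is played within a group and is a *cross game* otherwise. We assume that there is at least one cross game, so that $F$ has no minimum.

Each group has a maximum-likelihood fit $\hat s$ to its own internal games, unique up to an additive constant (Zermelo, 1929; Ford, 1957). Let $\hat p_e,\hat q_e$ be the resulting probabilities, and put $\hat p_e=1$, $\hat q_e=0$ for cross games. The *mass* of player $i$ is

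$$
m_i=\tfrac12\sum_{e\ni i}\hat q_e^{\,2}+\alpha\sum_{e^+=i}\hat p_e.\tag{3}
$$

For $\alpha=0$ the total mass of a group is the sum of $\hat q_e^{\,2}$ over its games, which is its unnormalized Brier score. A mass vanishes only when $\alpha=0$ and the player is a single. We write $\langle x,y\rangle=\sum_i m_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$, with a subscript $\alpha$ where needed.

Let $H$ be the set of vectors $h$ with $\nabla_eh=0$ on internal games and $\nabla_eh\ge1$ on cross games. It is nonempty because the components form an acyclic network. Define

$$
K(\alpha)=\min_{h\in H}\|h\|_\alpha^2.\tag{4}
$$

This is a convex quadratic program, so the minimum is attained, and all minimizers agree on players of positive mass. Every cross game lies on a directed path between two different groups, so $K(\alpha)>0$.

Evaluating $F$ at $\hat s+\tau h$ as $\tau\to\infty$ shows that $\inf F=-\sum_e\log\hat p_e$. We measure convergence by the *deficit* $\Delta=F-\inf F$.

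Finally, following Young (1954), we call the update order *consistent* if the singles can be given numbers $\lambda_i$ such that, whenever two singles have played each other, the one updated later has $\lambda$ larger by exactly 1. Only games between singles matter here. Every order is consistent if the pairs of singles who have met form a forest, and in particular if no two singles have met.

## 3. Convergence

In this section we prove the following.

**Theorem 1.** *For every $\alpha\ge0$, update order, and starting point, $\Delta(t)=O(1/t)$ and $q_e(t)\to\hat q_e$ for all games. Suppose also that either $\alpha>0$ or the order is consistent, and let $h$ be any minimizer in Eq. (4). Then*

*(a) $t\Delta(t)\to K(\alpha)$;*

*(b) $s_i(t)=h_i\log t+O(\sqrt{\log t})$ for every player of positive mass;*

*(c) $\sum_t q_e(t)<\infty$ for every cross game with $\nabla_eh>1$.*

Section 5 will need some uniformity in the starting point. We therefore label the starting vector $s(t_0)$, where $t_0\ge1$ is an integer, and fix $\beta$ with

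$$
t_0\Delta(t_0)\le\beta,\qquad \max_i|s_i(t_0)-h_i\log t_0|\le\beta.\tag{5}
$$

Implied constants may depend on the data, the order, $\alpha$, $h$, and $\beta$, but not on $t_0$. For Theorem 1 itself one can take $t_0=1$. Sums over $t$ run over $t_0\le t<T$, and $\ell=\log(T/t_0)$.

### 3.1 A single sweep

Put $\varepsilon=\sum_e|q_e-\hat q_e|$ and $Q=\sum_{\rm cross}q_e$. When $i$ is updated, let $d_{e,i}$ be the change in $q_e$ and $g_i'$ the new value of $g_i$, and call the decrease in $F$ the *gain*. The following estimates hold wherever $\Delta\le\beta$. They are proved in Appendix A.

**(E1)** The quantities $\varepsilon$ and $\sum_i|g_i|$ are bounded by constant multiples of each other. Also $\Delta=Q+O(\varepsilon^2)$ and $\varepsilon^2=O(\Delta)$.

**(E2)** The gain is at least a positive constant times $g_i^2$, and $\sum_e|d_{e,i}|\le2|g_i|$.

**(E3)** If $m_i>0$, then $\delta_i=O(\varepsilon)$, the gain is $m_i\delta_i^2+O(\varepsilon^3)$, and $d_{e,i}=O(\varepsilon^2)$ for cross games. Moreover

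$$
\tfrac12(g_i+g_i')=m_i\delta_i+O(\varepsilon^2).\tag{6}
$$

**(E4)** If $m_i=0$, then the gain is at least $\frac12\sum_e d_{e,i}^2-O(\varepsilon^3)$, and

$$
\sum_{e^+=i}d_{e,i}=-g_i+O(\varepsilon^2),\qquad \sum_{e^-=i}d_{e,i}=g_i+O(\varepsilon^2).
$$

Within each of these two sums the terms have a common sign. Equation (6) again holds.

Let $D(t)=\Delta(t)-\Delta(t+1)$. By (E1) and (E2), the deficit never increases and $\varepsilon$ remains $O(\varepsilon(t))$ throughout sweep $t$. By (E2), the gradient at the start of the sweep is bounded by a constant times the sum of the $|g_i|$ met during the sweep. Hence

$$
\varepsilon(t)^2=O(D(t)).\tag{7}
$$

Since $\Delta=O(\varepsilon)$, we have $D\ge c\Delta^2$ for some $c>0$, so $1/\Delta$ grows by at least $c$ in each sweep. Thus $\Delta(t)=O(1/t)$ and $\varepsilon(t)=O(t^{-1/2})$, which proves the first assertion of the theorem. Summation by parts now gives

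$$
\sum_t tD=\sum_t\Delta+O(1)=O(1+\ell),\qquad \sum_t t\varepsilon^3=O\Bigl(\sum_t t^{1/2}D\Bigr)=O(1).\tag{8}
$$

Adding the gains in (E3) and (E4), we also have

$$
V:=\|\delta\|^2+\tfrac12\sum_{i:\,m_i=0}\ \sum_e d_{e,i}^2\ \le\ D+O(\varepsilon^3),\tag{9}
$$

where $\delta=s(t+1)-s(t)$.

### 3.2 Balance of forces

For two sequences we write $X\simeq Y$ if

$$
X(t)-Y(t)=\rho(t+1)-\rho(t)+O(D(t)),
$$

where $\rho(t)$ is a fixed linear combination of the quantities $q_e(t)-\hat q_e$. We write $X\preceq Y$ if $X\le Z$ for some $Z\simeq Y$. Note that $\rho(t)=O(t^{-1/2})$, that $X\simeq Y$ implies $\sum_tX=\sum_tY+O(1)$, and that terms $O(\varepsilon^2)$ can be discarded by Eq. (7).

Each $q_e$ changes twice in a sweep. Call the first change $d_e$ and the second $d_e^*$. Then

$$
d_e+d_e^*=q_e(t+1)-q_e(t)\simeq0.
$$

The mean of $q_e$ before and after the first change is

$$
f_e=q_e(t)+\tfrac12d_e\ \ge\ \tfrac12q_e(t).
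$$

The mean before and after the second change is $f_e+\frac12(d_e+d_e^*)\simeq f_e$. So Eq. (6) gives, for every player,

$$
m_i\delta_i\simeq\sum_{e^+=i}f_e-\sum_{e^-=i}f_e.
$$

If a cross game has a participant of positive mass, then one of $d_e,d_e^*$ is $O(\varepsilon^2)$, and hence $d_e\simeq0$. Let $S$ be the set of games between two players of zero mass, and put $U=\frac12\sum_{e\in S}d_e$. Multiply the last display by $h_i$, sum over $i$, and use $Q\simeq\Delta$. For any fixed $h\in H$ we obtain

$$
\langle h,\delta\rangle\simeq\sum_{\rm cross}f_e\nabla_eh\simeq\Delta+U+\sum_{\rm cross}f_e(\nabla_eh-1).\tag{10}
$$

The last sum is nonnegative.

If $\alpha>0$ then $S$ is empty and $U=0$. If $\alpha=0$, then (E4) gives $\sum_e d_{e,i}\simeq0$ for each single. For a consistent order we therefore have

$$
0\simeq\sum_{i\ \rm single}\lambda_i\sum_e d_{e,i}\simeq\sum_{e\in S}(\lambda_{\rm earlier}-\lambda_{\rm later})\,d_e=-2U.
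$$

In both cases $U\simeq0$. Taking $h$ to be a minimizer in Eq. (10) gives $\Delta\preceq\sqrt{KV}$, where $K=K(\alpha)$.

### 3.3 The upper bound

Suppose that $\Delta\preceq\sqrt{K'V}$ for some constant $K'$. We show that

$$
\Delta(T)\le\frac{K'}{T}+O\Bigl(\frac{t_0}{T^2}+\frac1{T^{3/2}}\Bigr).\tag{11}
$$

Equations (7) and (9) give $\sqrt V\le\sqrt D+O(D)$. Also $2t\sqrt{K'D}\le K'+t^2D$. Therefore

$$
\begin{aligned}
(t+1)^2\Delta(t+1)-t^2\Delta(t)&\le 2t\Delta(t)-t^2D(t)+\Delta(t)\\
&\le K'+2t\,[\rho(t+1)-\rho(t)]+O(tD(t))+\Delta(t).
\end{aligned}
$$

We sum over $t$. The terms in $\rho$ contribute $O(\sqrt T)$ after summation by parts, and the last two terms contribute $O(1+\ell)$ by Eq. (8). Since $t_0^2\Delta(t_0)\le\beta t_0$, Eq. (11) follows.

### 3.4 The exact limit

Let $h$ be a minimizer in Eq. (4). The optimality conditions supply multipliers $\nu_e$, nonnegative on cross games, such that $\langle h,x\rangle=\sum_e\nu_e\nabla_ex$ for all $x$ and $\sum_{\rm cross}\nu_e=K$.

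Because $\Delta(T)=O(1/T)$, every cross game has $\nabla_es(T)\ge\log T-O(1)$, while the differences across internal games are bounded. So $\langle h,s(T)\rangle\ge K\log T-O(1)$, and Eq. (5) gives

$$
\sum_t\langle h,\delta\rangle\ge K\ell-O(1).
$$

Equations (8) and (9) give $\sum_t t\|\delta\|^2\le\sum_t\Delta+O(1)$. Expanding the square below, we conclude that

$$
\sum_t t\,\Bigl\|\delta-\frac ht\Bigr\|^2+\sum_t\Bigl(\frac Kt-\Delta\Bigr)\le O(1).\tag{12}
$$

This inequality holds for every update order.

Under the additional hypothesis of Theorem 1, Eq. (11) holds with $K'=K$. The negative terms of the second sum in Eq. (12) then have a bounded total, so

$$
\sum_t t\,\Bigl\|\delta-\frac ht\Bigr\|^2=O(1),\qquad \sum_t\Bigl|\Delta-\frac Kt\Bigr|=O(1).\tag{13}
$$

If $T\Delta(T)\le(1-\eta)K$, then monotonicity gives $\Delta(t)\le(1-\eta/2)K/t$ for $T\le t\le(1+\eta/2)T$. This range contributes a fixed positive amount to the second sum in Eq. (13), which is impossible for large $T$. Together with Eq. (11) this proves (a).

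The Cauchy-Schwarz inequality and the first sum in Eq. (13) give

$$
\sum_t\Bigl\|\delta-\frac ht\Bigr\|=O(1+\sqrt\ell),\tag{14}
$$

which proves (b).

Finally, $2\langle h,\delta\rangle\le K/t+t\|\delta\|^2$, so $\sum_t\langle h,\delta\rangle\le K\ell+O(1)$. We also know that $\sum_t\Delta=K\ell+O(1)$. Summing Eq. (10) over $t$ and using $f_e\ge q_e/2$ now gives

$$
\sum_t\sum_{\rm cross}q_e(t)\,(\nabla_eh-1)=O(1),\tag{15}
$$

which proves (c).

## 4. Comparison of the algorithms

Newman observed numerically that convergence slows as $\alpha$ increases. For the data considered here we can prove this and quantify it.

**Theorem 2.** *The function $K(\alpha)$ is strictly increasing, and $K(\alpha)\ge(1+2\alpha)K(0)$. For Newman's algorithm, with any starting point and any update order, consistent or not,*

$$
K(0)\le\limsup_{t\to\infty}t\Delta(t)\le\tfrac13K(1).\tag{16}
$$

Thus Zermelo's algorithm needs $(1+o(1))K(1)/\eta$ sweeps to bring the deficit below a small tolerance $\eta$, and Newman's needs at most $(\frac13+o(1))K(1)/\eta$.

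Every mass is strictly increasing in $\alpha$ and $0\notin H$, so $K$ is strictly increasing. To compare the masses we use the inequality

$$
e^x-1+\tanh(x/2)\ge\tfrac32x.
$$

For $x\le0$ it follows from $e^x-1\ge x$ and $\tanh(x/2)\ge x/2$. For $x\ge0$ it follows from $e^x-1\ge x+x^3/6$ and $\tanh(x/2)\ge x/2-x^3/24$.

Put $x=\nabla_e\hat s$ for an internal game and multiply by $\hat q_e$. The result is

$$
\hat p_e-2\hat q_e^{\,2}\ge\tfrac32\,\hat q_e\nabla_e\hat s.
$$

Over the games of one group the right-hand side sums to zero, because $\hat s$ is a stationary point of that group's likelihood. Hence $\sum\hat p_e\ge2\sum\hat q_e^{\,2}$ within each group. Every $h\in H$ is constant on groups, so

$$
\|h\|_\alpha^2\ge(1+2\alpha)\|h\|_0^2+\alpha\sum_{\rm cross}h_{e^+}^2.\tag{17}
$$

This gives $K(\alpha)\ge(1+2\alpha)K(0)$. The lower bound in Eq. (16) follows from Eq. (12).

For the upper bound we take $\alpha=0$, and we must control $U$ for an arbitrary order. The idea is to pay for it with the gain made by the singles. Fix any $h\in H$, and let $\theta(x)$ be $(1+x)/2$ clipped to the interval $[0,1]$. Since $d_e\simeq-d_e^*$, each $e\in S$ satisfies

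$$
-d_e\preceq\theta(h_{e^+})\,|d_{e,e^+}|+[1-\theta(h_{e^+})]\,|d_{e,e^-}|.
$$

Using $h_{e^+}\ge h_{e^-}+1$ in the second term and collecting terms by player, we get

$$
-2U\preceq\sum_{i\ \rm single}\Bigl\{\theta(h_i)\sum_{e^+=i}|d_{e,i}|+[1-\theta(h_i+1)]\sum_{e^-=i}|d_{e,i}|\Bigr\}.
$$

By (E4) the two inner sums agree to within $O(\varepsilon^2)$, so we may exchange them. After the exchange, a game lost by $i$ has coefficient

$$
\theta(h_i)\le\theta(h_{e^+}-1)\le\tfrac12\max(h_{e^+},0),
$$

and a game won by $i$ has coefficient

$$
1-\theta(h_{e^+}+1)\le\tfrac12\max(-h_{e^+},0).
$$

For any one game at most one of these bounds is nonzero. The Cauchy-Schwarz inequality therefore gives

$$
-U\preceq\Bigl(\tfrac18\sum_{\rm cross}h_{e^+}^2\Bigr)^{1/2}\Bigl(\tfrac12\sum_{i\ \rm single}\sum_e d_{e,i}^2\Bigr)^{1/2}.
$$

Equation (10) gives $\Delta\preceq\langle h,\delta\rangle-U$. Applying Cauchy-Schwarz once more, we find

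$$
\Delta\preceq\sqrt{K'V},\qquad K'=\|h\|_0^2+\tfrac18\sum_{\rm cross}h_{e^+}^2.
$$

Now choose $h$ to be the minimizer for $\alpha=1$. Equation (17) gives $3K'\le K(1)$, and Eq. (11) completes the proof. The first example in Section 6 shows that the factor three cannot be increased.

## 5. Periodic rankings

When $\alpha>0$ all steps tend to zero, by (E3). In this section we take $\alpha=0$ and show that the singles can behave quite differently.

Let $P$ be a finite partially ordered set whose maximal chains all have $r$ elements, so that its elements have ranks $1,\dots,r$. Suppose that the elements of $P$ are singles in our network, and that their games are exactly these:

- Each element has beaten, once, every element that it covers.
- Each maximal element has lost once to a player $u$.
- Each minimal element has beaten a player $v$ once.

Here $u$ and $v$ belong to groups, and we give them ranks $r+1$ and $0$. The rest of the network is arbitrary. We suppose that the update order is consistent and that the elements of $P$ are updated consecutively, rank by rank from the top. We also suppose that the minimizer in Eq. (4) satisfies

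$$
\gamma:=\frac{h_u-h_v}{r+1}>1.\tag{18}
$$

This holds, for instance, if some other directed path from $u$ to $v$ contains more than $r+1$ cross games.

*Birational rowmotion* on $P$ holds $\pi_u$ and $\pi_v$ fixed and applies to each element, from the top down, the substitution

$$
\pi_i\ \longmapsto\ \frac1{\pi_i}\cdot\frac{\sum_{j\lessdot i}\pi_j}{\sum_{k\gtrdot i}1/\pi_k},\tag{19}
$$

where $j\lessdot i$ means that $i$ covers $j$ in $P\cup\{u,v\}$. Grinberg and Roby (2014) proved that on a product of two chains $P=[a]\times[b]$, applying this map $a+b$ times gives the identity.

Let $Y$ be the space of score vectors on $P$, taken modulo the addition of a separate constant to each rank. A point of $Y$ records the score differences between players of equal rank. Rescaling the strengths rank by rank only rescales the output of Eq. (19) rank by rank. So rowmotion induces a map $R$ of $Y$ that does not depend on $\pi_u$ or $\pi_v$. This is the homogeneous rowmotion of Grinberg and Roby. It is Lipschitz, because the logarithm of a sum of exponentials is. Let $y(t)\in Y$ be the image of $s(t)$.

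**Theorem 3.** *Under these assumptions:*

*(a) From any starting point, $\sum_t|y(t+1)-Ry(t)|<\infty$.*

*(b) If $P=[a]\times[b]$, then from any starting point there is a $y_\infty\in Y$ with $y(t_0+k)-R^ky_\infty\to0$ as $k\to\infty$. The limiting orbit has period dividing $a+b$.*

*(c) If $P=[a]\times[b]$ and $O\subset Y$ is open and nonempty, then $y_\infty\in O$ for a nonempty open set of starting points.*

Since the singles have no mass, we may choose the minimizer $h$ to be evenly spaced on $P$, so that $\nabla_eh=\gamma$ on every game involving $P$. Let $Q_P$ be the sum of $q_e$ over these games. Equation (15) gives

$$
\sum_tQ_P(t)=O(1).\tag{20}
$$

By (E2) and (E3), $Q_P$ remains $O(Q_P(t))$ during sweep $t$. On the games of $P$ we have $q_e=p_e\,\pi_{e^-}/\pi_{e^+}$ and $\log p_e=O(Q_P)$. Substituting into $\pi_i'=\pi_iA_i/B_i$ shows that Newman's update equals Eq. (19) times a factor $\exp O(Q_P)$. Hence

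$$
y(t+1)=Ry(t)+O(Q_P(t)),
$$

which proves (a).

On a rectangle, put $n=a+b$. Since $R^n$ is the identity and $R$ is Lipschitz,

$$
y(t+n)-y(t)=O\bigl(Q_P(t)+\dots+Q_P(t+n-1)\bigr).
$$

The sequence $y(t_0+nk)$ therefore converges to some $y_\infty$, which proves (b). Moreover

$$
|y_\infty-y(t_0)|=O\Bigl(\sum_{t\ge t_0}Q_P(t)\Bigr).\tag{21}
$$

For (c) we need to make this error small. For $0\le k\le r$, let $Q_k$ be the part of $Q_P$ that comes from games between ranks $k+1$ and $k$. An update of $i$ multiplies $q_e$ by $e^{\mp\delta_i}p_e'/p_e$, with the upper sign for games won by $i$. Up to factors $\exp O(Q_P)$, then:

- Updating an element of $P$ exchanges $A_i$ and $B_i$, so updating all of rank $k$ exchanges $Q_k$ and $Q_{k-1}$.
- Updating $u$ multiplies $Q_r$ by $e^{-\delta_u}$.
- Updating $v$ multiplies $Q_0$ by $e^{\delta_v}$.

A pass through $P$ thus permutes the $r+1$ values $Q_k$ cyclically. Each value receives a factor $e^{-\delta_u}$ once in every $r+1$ sweeps, and likewise a factor $e^{\delta_v}$. By Eqs. (14) and (20), its logarithm changes between times $t_0$ and $T$ by $-\gamma\ell+O(1+\sqrt\ell)$. Hence

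$$
Q_P(T)=O\bigl(Q_P(t_0)\,(T/t_0)^{-(1+\gamma)/2}\bigr),\qquad \sum_{t\ge t_0}Q_P(t)=O\bigl(t_0Q_P(t_0)\bigr).
$$

Now fix a vector $x$ that equals $\hat s$ on the groups and whose image in $Y$ lies in $O$. Start anywhere within distance $1/t_0$ of $x+h\log t_0$. Equation (5) holds with $\beta$ independent of $t_0$, and $Q_P(t_0)=O(t_0^{-\gamma})$. The right-hand side of Eq. (21) is then $O(t_0^{1-\gamma})$, while $y(t_0)$ is within $O(1/t_0)$ of the image of $x$. Taking $t_0$ large proves (c).

## 6. Examples

By a *pair* we mean a group of two players who have each beaten the other $k$ times. All its fitted probabilities are $\frac12$. Its mass is $k/2$ for Newman's algorithm, and for Zermelo's it is $3k/2$ plus the number of cross games that it has won.

**Sharpness of the factor three.** Take two such pairs joined by one cross game. For two groups with masses $m$ and $m'$, Eq. (4) gives $K=mm'/(m+m')$. Hence

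$$
K(0)=\frac k4,\qquad \frac{K(1)}{K(0)}=3\,\frac{3k+2}{3k+1},
$$

and the ratio tends to 3 as $k\to\infty$.

**Opposite rankings.** Take five pairs $G_1,G_2,G_3,G_4,X$, with $k=4$ for $G_4$ and $k=1$ for the others. Add four cross games, $G_1\to G_2\to G_3\to G_4$ and $G_1\to X$, where each arrow points from winner to loser. The minimizer places $X$ at zero and spaces the $G_j$ one unit apart with their center of mass at zero.

| Algorithm | Masses of $G_1,\dots,G_4$ | $h(G_3)-h(X)$ | $K$ |
|---|---|---|---|
| Newman | $\frac12,\ \frac12,\ \frac12,\ 2$ | $1/7$ | $31/7$ |
| Zermelo | $\frac72,\ \frac52,\ \frac52,\ 6$ | $-7/29$ | $628/29$ |

Consider the fitted probability that a member of $G_3$ beats a member of $X$. From every starting point it tends to 1 under Newman's algorithm and to 0 under Zermelo's. So two algorithms that agree whenever the maximum exists can disagree completely when it does not.

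**Cycles of any length from five up.** Put $u$ and $v$ in two pairs and place $P=[2]\times[b]$ between them. Add a directed path from $u$ to $v$ through $r+1$ further singles, so that Eq. (18) holds. For $b=3$ there are fifteen players.

Appendix B gives, for every $b\ge3$, an orbit of $R$ on which players $(2,1)$ and $(1,2)$ are never tied and their relative order has least period $b+2$. These properties persist for nearby orbits. By Theorem 3(c), there is an open set of starting points from which Newman's algorithm eventually ranks these two players periodically, with least period $b+2$. For $b=3$ the fitted probability that the first beats the second can be made to cycle forever arbitrarily close to

$$
\tfrac23,\quad \tfrac79,\quad \tfrac13,\quad \tfrac67,\quad \tfrac37.
$$

**Random starting points.** In the same construction with $b=2$, the ranking fails to settle for almost every start. The two middle players have both lost to the top element $j$ of $P$ and beaten its bottom element $k$. Both are therefore updated by the same function,

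$$
\psi(s)=s_k+\log\frac{e^s+\pi_j}{e^s+\pi_k}.
$$

Its derivative is $-1+O(Q_P)$ on the interval between their scores, so each sweep multiplies their difference by $-1+O(Q_P(t))$. By Eq. (20), the absolute difference has a positive limit unless it becomes exactly zero at a finite time, after which it stays zero.

The difference after any fixed number of sweeps is an analytic function of the starting point. By Theorem 3(c) it is not identically zero, so it vanishes only on a null set. For almost every start, then, the two players eventually change places at every sweep, by a margin that does not tend to zero.

## 7. Conclusions

When the Bradley-Terry likelihood has no maximum, the algorithms of Zermelo and Newman still find the limiting probability of every game that was played. Newman's algorithm approaches the supremum of the likelihood at least three times as fast, and no larger factor holds in general. For players who are not connected by a chain of wins, however, the ranking can reflect the algorithm more than the data, and under Newman's algorithm it need not converge at all.

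One case is not fully determined. For $\alpha=0$ and an inconsistent order we have proved the bounds in Eq. (16), but we do not know whether parts (a) to (c) of Theorem 1 remain true. Our results also make no claim about the relative speeds on strongly connected data.

## Appendix A: Estimates for a single update

**Proof of (E1).** Write $F$ as the sum of an internal part $F_0$ and a part from the cross games. Modulo a constant on each group, the sublevel sets of $F_0$ are compact and convex (Ford, 1957). Its Hessian, a weighted Laplacian on each group, is uniformly positive definite on these sets.

Let $\varepsilon_0=\varepsilon-Q$ be the internal part of $\varepsilon$. It follows that $F_0-\inf F_0$ is comparable to $\varepsilon_0^2$, and that the norm of the gradient of $F_0$ is comparable to $\varepsilon_0$. For a cross game we have $p_e\ge e^{-\beta}$, and so $q_e\le-\log p_e=q_e+O(q_e^2)$. This proves the two statements about $\Delta$.

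The vector $g$ is a linear function of $q-\hat q$, so $g=O(\varepsilon)$. Conversely, as in Wang (2026, Lemma 3.6), any fixed $h\in H$ gives

$$
\sum_ih_ig_i=\sum_{\rm cross}q_e\nabla_eh\ge Q.
$$

Thus $Q=O(|g|)$, and then $\varepsilon_0=O(|g|+Q)=O(|g|)$.

**Proof of (E2).** We drop the index $i$. Let the player have $W$ wins and $L$ losses, with $N=W+L$. For a step $\delta$ put $x_e=q_e(e^{\mp\delta}-1)$, with the upper sign for games won. The gain and the changes in $q$ are exactly

$$
\phi(\delta)=-\sum_e\log(1+x_e),\qquad d_e=x_ep_e'.\tag{22}
$$

For Newman's step $\delta_0=\log(A/B)$, the $x_e$ sum to $-g$ over the games won and to $g$ over the games lost. The inequalities of Jensen and Pinsker give

$$
\phi(\delta_0)\ge W\log\frac W{W-g}+L\log\frac L{L+g}\ge\frac{2g^2}N.
$$

For general $\alpha$, the step in Eq. (2) lies between $\delta_*=g/((1+\alpha)N)$ and $\delta_0$. The function $\phi$ is concave, with $\phi'(0)=g$ and $\phi''\ge-N/4$. Hence $\phi(\delta_*)\ge g^2/(2(1+\alpha)N)$, and by concavity the same bound holds at the actual step. Each $|x_e|$ is at most its value at $\delta_0$, so $\sum_e|d_e|\le\sum_e|x_e|\le2|g|$.

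**Proof of (E3).** If $m_i>0$, then $A+\alpha C$ and $B+\alpha C$ are bounded away from zero. Both are within $O(\varepsilon)$ of

$$
\mu=\tfrac12\sum_{e\ni i}\hat q_e+\alpha\sum_{e^+=i}\hat p_e,
$$

because $A=B$ at $\hat q$. Their difference is $g$, so $\delta=O(\varepsilon)$ and $g=\mu\delta+O(\varepsilon^2)$.

Along the step, $\phi''=-\kappa+O(\varepsilon)$, where $\kappa=\sum_{e\ni i}\hat p_e\hat q_e$. Therefore

$$
g'=g-\kappa\delta+O(\varepsilon^2),\qquad \phi(\delta)=g\delta-\tfrac12\kappa\delta^2+O(\varepsilon^3).
$$

Since $\mu-\kappa/2=m_i$, these give Eq. (6) and the stated gain. For a cross game $q_e=O(\varepsilon)$, so Eq. (22) gives $d_e=O(\varepsilon^2)$.

**Proof of (E4).** Here $\delta=\delta_0$ and all the player's games are cross games. Thus $|x_e|\le|g|=O(\varepsilon)$ and $q_e'=O(\varepsilon)$, so $d_e=x_e+O(\varepsilon^2)$. This gives the two sums in (E4), and subtracting them gives $g'=-g+O(\varepsilon^2)$, which is Eq. (6). Finally, $\sum_ex_e=0$, so

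$$
\phi(\delta_0)=\sum_e[x_e-\log(1+x_e)]\ge\tfrac12\sum_ex_e^2-\tfrac13\sum_e|x_e|^3.
$$

## Appendix B: Orbits with a prescribed period

On $P=[2]\times[b]$ the ratios $z_k=\pi_{(2,k)}/\pi_{(1,k+1)}$, for $1\le k<b$, are coordinates on $Y$. With $z_0=z_b=0$, Eq. (19) becomes

$$
z_k(t)\,z_k(t+1)=[1+z_{k-1}(t)]\,[1+z_{k+1}(t+1)].\tag{23}
$$

For $b=3$ this is the five-cycle of Lyness (1942). Starting from $(z_1,z_2)=(2,\frac12)$, the successive values of $z_1$ are $2,\frac72,\frac12,6,\frac34$. The probabilities listed in Section 6 are $z_1/(1+z_1)$.

For $n=b+2\ge6$ we use the known solution of Eq. (23) by cross-ratios (Gliozzi and Tateo, 1996). Inscribe a convex $n$-gon in a circle, number its vertices modulo $n$, and let $|i,j|$ be the distance between vertices $i$ and $j$. With $i=t-k-1$, put

$$
z_k(t)=\frac{|i,t+1|\,|i+1,t|}{|i,i+1|\,|t,t+1|}.
$$

Ptolemy's theorem gives

$$
1+z_k(t)=\frac{|i,t|\,|i+1,t+1|}{|i,i+1|\,|t,t+1|},
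$$

and Eq. (23) follows by substitution.

Now take a regular $(n-1)$-gon and split one vertex into two nearby vertices, numbered 0 and 1. As they approach each other, $z_1(1)\to0$, while $z_1(0)$ and $z_1(2)$ tend to infinity. All other values of $z_1$ tend to

$$
\frac{\sin(3\pi/(n-1))}{\sin(\pi/(n-1))}>1.
$$

When the two vertices are close enough, $z_1$ is therefore below 1 exactly once in every $n$ steps, and is above 1 otherwise.
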